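# A Short Proof of the Concave Mirsky Inequality, with an Application to Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:[0,\infty)\to[0,\infty)$ be concave with $f(0)=0$. In the first part of this paper we give a short proof of the known inequality $\sum_{i\in I}|f(\sigma_i(A))-f(\sigma_i(B))|\le\sum_{j=1}^{|I|}f(\sigma_j(A-B))$, for all matrices $A,B$ of the same size and all index sets $I$. The proof rests on one observation: under a rank-one perturbation, the singular values move across intervals that do not overlap. It treats every such $f$ directly, and the only matrix inequalities it quotes are Weyl's. In the second part we rederive the exact and noisy recovery of matrices of rank at most $s$ by Schatten $p$-quasi-norm minimization, when $\delta_{2s}<1$ and $p$ is below an explicit threshold.

**Keywords and Phrases:** singular values, Mirsky's inequality, interlacing, Schatten quasi-norm, low-rank matrix recovery

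**Subject Classifications:** 15A18; 15A42; 15A60

## 1 Introduction

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^N$ be a linear map. Low-rank matrix recovery asks for an unknown matrix $X^0$ of small rank, given only $\mathcal A(X^0)$. This leads to the problem

$$\min_X\ \operatorname{rank}(X)\quad\text{subject to}\quad \mathcal A(X)=\mathcal A(X^0).\tag{1}$$

Put $\ell=\min\{m,n\}$, and let $\sigma_1(X)\ge\cdots\ge\sigma_\ell(X)$ be the singular values of $X$. A common substitute for (1), with $0<p<1$, is

$$\min_X\ \|X\|_p^p:=\sum_{i=1}^{\ell}\sigma_i^p(X)\quad\text{subject to}\quad \mathcal A(X)=\mathcal A(X^0).\tag{2}$$

Oymak, Mohan, Fazel and Hassibi [9] sought to characterize the success of (2) by a condition on the null space of $\mathcal A$. The missing step was a perturbation inequality, which they left as a conjecture.

**Theorem 1.1.** *Let $p\in[0,1]$, with the convention $0^0=0$. For real or complex $m\times n$ matrices $A,B$ and $1\le k\le\ell$,*

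$$\sum_{i=1}^k|\sigma_i^p(A)-\sigma_i^p(B)|\le\sum_{i=1}^k\sigma_i^p(A-B).\tag{3}$$

Miao conjectured that $t^p$ can be replaced by any nonnegative concave function vanishing at $0$ (see [2, Conjecture 6]). That statement is the main theorem of Lai, Liu, Li and Wang [6, Theorem 1.2]. It is the case $I=\{1,\dots,k\}$ of the following result, due in this generality to Audenaert [1]. Our purpose is to give it a simpler proof.

**Theorem 1.2.** *Let $A,B$ be real or complex $m\times n$ matrices, and let $f:[0,\infty)\to[0,\infty)$ be concave with $f(0)=0$. For every set $I\subseteq\{1,\dots,\ell\}$ with $k$ elements,*

$$\sum_{i\in I}|f(\sigma_i(A))-f(\sigma_i(B))|\le\sum_{j=1}^k f(\sigma_j(A-B)).\tag{4}$$

We also include a brief derivation of the two recovery theorems of [6]. They use the following notion (cf. [10]).

**Definition 1.1.** *The restricted isometry constant $\delta_r$ of $\mathcal A$ is the least $\delta\ge0$ such that $(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2$ whenever $\operatorname{rank}(X)\le r$. Here $\|\cdot\|_F$ is the Frobenius norm.*

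For an integer $s\ge1$ with $\delta_{2s}<1$, set

$$K=\Big(\frac{1+\delta_{2s}}{1-\delta_{2s}}\Big)^{1/2},\qquad p_0=\frac{\log(1+1/s)}{\log(2(s+1)K)}\in(0,1).\tag{5}$$

**Theorem 1.3.** *If $\delta_{2s}<1$, $\operatorname{rank}(X^0)\le s$ and $0<p\le p_0$, then $X^0$ is the unique solution of both (1) and (2).*

**Theorem 1.4.** *Under the assumptions of Theorem 1.3, let $\eta\ge0$ and let $X^*$ minimize $\|X\|_p^p$ subject to $\|\mathcal A(X)-\mathcal A(X^0)\|_2\le\eta$. Then*

$$\|X^*-X^0\|_p\le\frac{2^{1/p}s^{1/p-1/2}\,\eta}{\sqrt{1-\delta_{2s}}\,\big(1-\frac1{2\sqrt s}\big)}.\tag{6}$$

The bound (6) implies the one stated in [6], which has $1-1/\sqrt s$ in the denominator. We have not tried to optimize $p_0$. Sharper recovery conditions can be found in [13] and [14].

We now describe earlier work on Theorem 1.2. For $f(t)=t$ it is Mirsky's inequality [8]. Versions without the absolute values go back to Rotfel'd [11], and Zhang and Qiu [15] obtained such a version for arbitrary $I$. With the absolute values, the case $k=\ell$ was proved by Yue and So [13], using perturbation expansions and a minimization over the orthogonal group. Foucart [4] gave a simpler proof of that case. The argument offered in [6] for all $k$ combines the Bourin–Uchiyama inequality with Mirsky's, but one of its steps is not justified (see Remark 4.2).

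The closest work is Audenaert's proof [1] of the full statement. He first reduces to $f(t)=\min\{t,1\}$ by an integral representation. He then separates the indices by the sign of $\sigma_i(A)-\sigma_i(B)$, pairs them by a shift, and sorts the pairs into four classes. Finally he applies a suitably chosen Thompson–Freede inequality [12].

Our proof needs no reduction to a special $f$ and no partition of the indices. It does not assume the inequalities of Thompson–Freede, Lidskii, Mirsky or Bourin–Uchiyama. We prove an estimate for rank-one perturbations and add up copies of it.

Some of the ingredients are borrowed. Rank-one interlacing is classical, and splitting a matrix into rank-one terms is a standard device for Schatten quasi-norms. Two ideas come from the proof of the Lidskii–Mirsky–Wielandt theorem by Li and Mathias [7]: cutting the perturbation at its $k$-th value, and combining monotonicity with the trace. What we add is the rank-one estimate of Lemma 2.2. Its truncation at a level $\tau$ is what makes the cut work for concave $f$.

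Section 2 proves Theorems 1.1 and 1.2, Section 3 treats recovery, and Section 4 contains remarks.

## 2 Proof of Theorems 1.1 and 1.2

Write $x\vee y=\max\{x,y\}$ and $\|X\|=\sigma_1(X)$. The eigenvalues $\lambda_i$ of a Hermitian matrix are listed in nonincreasing order. We use two textbook consequences of the min–max principle, both known as Weyl's inequalities (see [5, Theorem 3.3.16] and [3, Section III.2]). For $m\times n$ matrices $X,Y$ and Hermitian matrices $S,T$,

$$\sigma_{i+j-1}(X)\le\sigma_i(Y)+\sigma_j(X-Y)\qquad(i+j-1\le\ell),\tag{7}$$

$$\lambda_i(S)\ge\lambda_i(T)\qquad\text{if $S-T$ is positive semidefinite.}\tag{8}$$

Only the cases $j=1,2$ of (7) are needed.

Let $f$ be as in Theorem 1.2. Since $f$ is concave and nonnegative on a half-line, it is nondecreasing. By concavity, an increment of $f$ cannot decrease when its interval slides to the left:

$$f(y+d)-f(y)\le f(x+d)-f(x)\qquad(0\le x\le y,\ d\ge0).\tag{9}$$

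Sliding all the way to $0$ shows that, for $x,y\ge0$,

$$|f(x)-f(y)|\le f(\tau)\qquad\text{whenever } |x-y|\le\tau.\tag{10}$$

The first lemma is classical: it is interlacing together with the rank-one case of Mirsky's inequality. We prove it to keep the argument self-contained.

**Lemma 2.1.** *Suppose that $\operatorname{rank}(X-Y)\le1$, and put $d=\|X-Y\|$. Let $\alpha_i$ be the smaller and $\beta_i$ the larger of $\sigma_i(X)$ and $\sigma_i(Y)$. Then*

$$\beta_{i+1}\le\alpha_i\quad(1\le i<\ell)\qquad\text{and}\qquad\sum_{i=1}^\ell(\beta_i-\alpha_i)\le d.$$

**Proof.** By (7) with $j=2$, we have $\sigma_{i+1}(X)\le\sigma_i(Y)$ and $\sigma_{i+1}(Y)\le\sigma_i(X)$. This gives the first claim.

For the second, write $X-Y=d\,uv^*$ with unit vectors $u,v$, and let

$$\tilde X=\begin{bmatrix}0&X\\X^*&0\end{bmatrix},\qquad \tilde Y=\begin{bmatrix}0&Y\\Y^*&0\end{bmatrix},\qquad w_\pm=\frac1{\sqrt2}\begin{bmatrix}u\\ \pm v\end{bmatrix}.$$

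The eigenvalues of $\tilde X$ are the numbers $\pm\sigma_i(X)$ and $|m-n|$ zeros, and likewise for $\tilde Y$. The matrix $Z:=\tilde Y+d\,w_+w_+^*=\tilde X+d\,w_-w_-^*$ has trace $d$. By (8),

$$d=\sum_{i=1}^{m+n}\lambda_i(Z)\ge\sum_{i=1}^{m+n}\big(\lambda_i(\tilde X)\vee\lambda_i(\tilde Y)\big)=\sum_{i=1}^\ell(\beta_i-\alpha_i).\qquad\blacksquare$$

So the intervals $[\alpha_i,\beta_i]$ do not overlap, and their total length is at most $d$. We now keep their parts above a level $\tau$, and slide these parts to the left until they lie end to end, starting at $\tau$.

**Lemma 2.2.** *If $\operatorname{rank}(X-Y)\le1$ and $d=\|X-Y\|$, then for every $\tau\ge0$,*

$$\sum_{i=1}^\ell\big|f(\sigma_i(X)\vee\tau)-f(\sigma_i(Y)\vee\tau)\big|\le f(\tau+d)-f(\tau).\tag{11}$$

**Proof.** The $i$-th term is the increment of $f$ over $J_i=[\alpha_i\vee\tau,\ \beta_i\vee\tau]$, an interval of length $d_i\le\beta_i-\alpha_i$. Put $t_i=\tau+\sum_{j>i}d_j$ for $0\le i\le\ell$. By Lemma 2.1, the intervals $J_j$ with $j>i$ lie in $[\tau,\alpha_i\vee\tau]$ and do not overlap. Hence $t_i\le\alpha_i\vee\tau$, and (9) bounds the $i$-th term by

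$$f(t_i+d_i)-f(t_i)=f(t_{i-1})-f(t_i).$$

These bounds add up to $f(t_0)-f(\tau)$, and $t_0\le\tau+d$ by Lemma 2.1. ∎

**Proof of Theorem 1.2.** We use induction on $k$, the case $k=0$ being trivial. Write $a_i=\sigma_i(A)$ and $b_i=\sigma_i(B)$. Take a singular value decomposition $A-B=\sum_{j=1}^\ell c_ju_jv_j^*$, where $c_j=\sigma_j(A-B)$, and put $\tau=c_k$.

Let $q=\max I$. If $a_q,b_q\le\tau$, then $|f(a_q)-f(b_q)|\le f(c_k)$ by (10), and (4) follows from the induction hypothesis for $I\setminus\{q\}$. Otherwise, since (4) is symmetric in $A$ and $B$, we may assume that $b_q>\tau$. Then $b_i\vee\tau=b_i$ for all $i\in I$. Define

$$M=B+\sum_{j=1}^k(c_j-\tau)u_jv_j^*,\qquad \mu_i=\sigma_i(M)\vee\tau.$$

The matrix $M$ is reached from $B$ in $k$ steps of rank at most one, and the $j$-th step has norm $c_j-\tau$. Applying Lemma 2.2 to each step and using the triangle inequality, we get

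$$\sum_{i\in I}|f(\mu_i)-f(b_i)|\le\sum_{j=1}^k\big(f(c_j)-f(\tau)\big).\tag{12}$$

The remainder $A-M=\sum_{j=1}^\ell\min\{c_j,\tau\}\,u_jv_j^*$ has norm $\tau$. Thus $a_i-\tau\le\sigma_i(M)\le a_i+\tau$, by (7) with $j=1$. Since also $\tau\le a_i+\tau$, we have $|a_i-\mu_i|\le\tau$. Now (10) gives

$$\sum_{i\in I}|f(a_i)-f(\mu_i)|\le kf(\tau).\tag{13}$$

Adding (12) and (13) proves (4). ∎

**Proof of Theorem 1.1.** Take $I=\{1,\dots,k\}$ and $f(t)=t^p$. For $p=0$ this is the indicator function of $(0,\infty)$, which is concave on $[0,\infty)$. It is allowed, because continuity of $f$ was never used. ∎

## 3 Proof of Theorems 1.3 and 1.4

We follow the outline of [6, Section 3]: inequality (3) controls the tail of the error, so its $(2s+1)$-st singular value is small when $p$ is small. One computation serves for both theorems. In this section $X^*$ denotes a minimizer, not an adjoint.

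**Proof of Theorem 1.4.** Let $H=X^0-X^*$ and $h_i=\sigma_i(H)$, with $h_i=0$ for $i>\ell$. Put $T=\sum_{i\le s}h_i^p$. Since $X^0$ is feasible and has rank at most $s$, inequality (3) with $A=X^0$, $B=H$ and $k=\ell$ gives

$$\|X^0\|_p^p\ge\|X^*\|_p^p\ge\|X^0\|_p^p-T+\sum_{i>s}h_i^p.$$

Therefore $\sum_{i>s}h_i^p\le T$. In particular,

$$\|H\|_p^p\le2T\qquad\text{and}\qquad(s+1)h_{2s+1}^p\le T.\tag{14}$$

Let $G$ be the sum of the first $2s$ terms in a singular value decomposition of $H$, with $G=H$ if $2s\ge\ell$. By Hölder's inequality,

$$T^{1/p}\le s^{1/p-1/2}\|G\|_F.\tag{15}$$

The assumption $p\le p_0$ says that $(1+1/s)^{1/p}\ge2(s+1)K$. Together with (14) and (15), this yields

$$\sum_{i>2s}h_i\le h_{2s+1}^{1-p}\,T\le(s+1)^{1-1/p}\,T^{1/p}\le\frac{s+1}{(1+1/s)^{1/p}}\cdot\frac{\|G\|_F}{\sqrt s}\le\frac{\|G\|_F}{2K\sqrt s}.$$

Apply Definition 1.1 to $G$ and to each rank-one term of $H-G$. Since $\|\mathcal A(H)\|_2\le\eta$, we obtain

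$$\sqrt{1-\delta_{2s}}\,\|G\|_F\le\|\mathcal A(G)\|_2\le\eta+\sqrt{1+\delta_{2s}}\sum_{i>2s}h_i\le\eta+\frac{\sqrt{1-\delta_{2s}}}{2\sqrt s}\,\|G\|_F.$$

Solve this for $\|G\|_F$. By (14) and (15) we have $\|H\|_p\le2^{1/p}s^{1/p-1/2}\|G\|_F$, and (6) follows. ∎

**Proof of Theorem 1.3.** Problem (2) has a minimizer, because its objective is continuous and coercive. By Theorem 1.4 with $\eta=0$, every minimizer equals $X^0$. If $X$ solves (1), then $X-X^0$ has rank at most $2s$ and lies in the null space of $\mathcal A$. It is therefore zero, since $\delta_{2s}<1$. ∎

## 4 Remarks

**Remark 4.1.** The case $k=\ell$, treated in [13] and [4], is the only one used in Section 3. It needs neither the induction nor the truncation. Pass from $B$ to $A$ by adding the terms $c_ju_jv_j^*$ one at a time. By Lemma 2.2 with $\tau=0$, the $j$-th step moves the vector $(f(\sigma_i))_{i=1}^{\ell}$ by at most $f(c_j)$ in the $1$-norm. The triangle inequality then gives (4).

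**Remark 4.2.** In [6], inequality (19) is deduced from a relation $S\preceq T$, where $S=|A|^p-V|B|^pV^\top$, $T=U|A-B|^pU^\top$, $|A|=(A^\top A)^{1/2}$, and $U,V$ are orthogonal. The conclusion drawn there is $\sum_{i\le k}\sigma_i(S)\le\sum_{i\le k}\sigma_i(T)$. This does not follow when $S$ is indefinite.

For example, take $0<p\le1$, $A=\operatorname{diag}(1,0)$, $B=\operatorname{diag}(2,0)$, let $U$ be the identity, and let $V$ exchange the two coordinates. Then

$$S=\operatorname{diag}(1,-2^p)\preceq\operatorname{diag}(1,0)=T,\qquad\text{but}\qquad\sigma_1(S)=2^p>1=\sigma_1(T).$$

The same step occurs in (21) of [6]. That route would need a further argument for a special choice of $U$ and $V$. The inequalities themselves are correct, as Section 2 shows.

**Remark 4.3.** Remark 4.2 of [6] proposes two $5\times5$ matrices, with $I=\{3,5\}$ and $f(t)=\sqrt t$, as a counterexample to [1, Theorem 1]. The proof in Section 2 covers every index set and is independent of [1]. It confirms Audenaert's theorem, so those matrices cannot be a counterexample.
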